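# Minimum Density Power Divergence Estimation under Unbalanced Linear Mixed Models: Sharp Conditions for Groups of Unbounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum density power divergence estimator (MDPDE) is a robust alternative to maximum likelihood in Linear Mixed Models (LMMs). Its estimating equations are known to have a consistent, asymptotically normal root when the group sizes are held fixed. Here we study unbalanced designs in which each group may grow at its own rate. Under a small-variance condition, we give an explicit criterion for the normal limit to persist, which is necessary and sufficient in the sense of Lindeberg and Feller. We then turn to the global minimizer. For regular designs away from a borderline, it is consistent if the entropy of the weights given to the groups exceeds an explicit multiple of the weighted mean group size; otherwise no root is consistent. On the consistent side we obtain a self-normalized Wald statistic for the fixed effects whose chi-squared limit does not need the normality criterion. Finally, we exhibit a design in which changing the unit of measurement destroys consistency, and we compute the limiting bias for groups of equal size.

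**Keywords:** Linear Mixed Models, Minimum Density Power Divergence Estimator, Unbalanced Designs, Increasing Group Size.

## 1 Introduction

Linear Mixed Models (LMMs) describe data collected in groups, such as pupils within schools or repeated measurements on patients. The groups are seldom of equal size, and some may be large. An asymptotic theory should therefore let the group sizes grow, at different rates, with the number of groups. For likelihood methods in the nested error model, such a theory was given by Lyu and Welsh (2022).

Likelihood methods are sensitive to outliers, and many robust alternatives exist, including those of Richardson and Welsh (1995) and Copt and Victoria-Feser (2006). Their theory mostly concerns groups of bounded size. For instance, Lopuhaä, Gares and Ruiz-Gazen (2023) treat S-estimators in balanced models, and Sugasawa, Hui and Welsh (2024) assume bounded groups for their hierarchical $\gamma$-divergence estimator.

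The minimum density power divergence estimator (MDPDE) is due to Basu et al. (1998), and Ghosh and Basu (2013) extended it to non-identically distributed data. Saraceno, Ghosh, Basu and Agostinelli (2020), henceforth SGBA, applied it to LMMs. Their Theorem 1 gives a consistent and asymptotically normal root of the estimating equations when the tuning parameter $\alpha$ and the group sizes are fixed. Later work covers panel data (Mandal, Beyaztas and Bandyopadhyay, 2021), exponential consistency (Bratsberg, Thoresen and Ghosh, 2022) and penalization in balanced panels (Goswami and Mondal, 2026). To our knowledge, it has not been determined which unbalanced designs with growing groups preserve the conclusions of that theorem, or whether the root found is the global minimizer.

We address these questions in three steps.

1. Theorem 1 allows arbitrary group sizes and a varying $\alpha$, and gives a necessary and sufficient criterion for the normal limit. It contains the theorem of SGBA.
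2. Theorem 2 concerns the global minimizer. It separates consistency from inconsistency by the sign of one explicit number.
3. Theorem 3 gives valid inference on the fixed effects in designs where the normal limit of SGBA fails.

The thresholds arise because the density power weight of a group is a product of many independent factors. For equally weighted sums of identically distributed products, the two critical constants below are known from the random energy model and its extensions. See Bovier, Kurkova and Löwe (2002), Ben Arous, Bogachev and Molchanov (2005), Cranston and Molchanov (2005) and Kabluchko (2009), and also Biroli and Mézard (2024) for kernel density estimators. We borrow the exponential change of measure from that literature. Our use of fractional moments, and the resulting entropy comparison, follow an idea of Kahane and Peyrière (1976). Conditioning on magnitudes under symmetry goes back at least to Efron (1969). The new work lies in treating unequal sizes and weights, and in passing from sums to an estimator, uniformly over an unbounded parameter space.

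Section 2 recalls the model and the estimator. Section 3 states the results and works out two examples, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 The MDPDE for Linear Mixed Models

We observe independent vectors
$$
Y_i=X_i\beta+\sum_{j=1}^r Z_{ij}u_{ij}+\epsilon_i\in\mathbb R^{n_i},\qquad i=1,\dots,n,
$$
where $\beta\in\mathbb R^k$, and $u_{ij}\sim N(0,\sigma_j^2I_{q_j})$ and $\epsilon_i\sim N(0,\sigma_0^2I_{n_i})$ are independent. Put $U_{i0}=I_{n_i}$ and $U_{ij}=Z_{ij}Z_{ij}^\top$. Then $Y_i$ has the normal density $f_i(\cdot\,;\theta)$ with mean $X_i\beta$ and covariance matrix $V_i=\sum_{j=0}^r\sigma_j^2U_{ij}$. The true parameter $\theta=(\beta,\sigma_0^2,\dots,\sigma_r^2)$ has dimension $d=k+r+1$.

The MDPDE minimizes
$$
H_n(\vartheta)=\frac1n\sum_{i=1}^n\Big[\int f_i(y;\vartheta)^{1+\alpha}dy-\Big(1+\frac1\alpha\Big)f_i(Y_i;\vartheta)^\alpha\Big].
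$$
At $\alpha=0$ the negative log-likelihood is used. A *root* is a solution of $\nabla H_n=0$.

All limits are taken as $n\to\infty$ with $k$ and $r$ fixed. The numbers $n_i$ and $q_j$ and all design matrices may depend on $n$.

Let $z_i=V_i^{-1/2}(Y_i-X_i\beta)$ and $R_i=|z_i|^2$. Then $f_i(Y_i;\theta)^\alpha=c_iW_i$, where
$$
c_i=(2\pi)^{-\alpha n_i/2}|V_i|^{-\alpha/2}(1+\alpha)^{-n_i/2},\qquad W_i=(1+\alpha)^{n_i/2}e^{-\alpha R_i/2}.
$$
Define
$$
\varphi(\kappa)=\tfrac12\{\kappa\log(1+\alpha)-\log(1+\kappa\alpha)\},\qquad
\mathcal I(a)=\tfrac12\Big\{\log(1+a)-\frac a{1+a}\Big\}.
$$
We have $EW_i^\kappa=e^{n_i\varphi(\kappa)}$, $\varphi(1)=0$ and $\varphi'(1)=\mathcal I(\alpha)$. Write $v_i=EW_i^2\ge1$.

With $s_i=\nabla\log f_i(Y_i;\theta)$, put
$$
\psi_i=c_i(W_is_i-E[W_is_i]),\qquad \Psi_i=c_iE[W_is_is_i^\top],\qquad \Omega_i=\operatorname{Var}\psi_i .
$$
Let $\Psi=\sum_i\Psi_i$, $\Omega=\sum_i\Omega_i$ and $\Sigma=\Psi^{-1}\Omega\Psi^{-1}$. The matrices $\Psi/n$ and $\Omega/n$ are those of SGBA, so $\Omega^{-1/2}\Psi(\hat\theta-\theta)$ is exactly their standardized estimator.

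We measure an increment $h=(b,t)\in\mathbb R^k\times\mathbb R^{r+1}$ by its effect on each group:
$$
\mu_i=V_i^{-1/2}X_ib,\qquad B_i=\sum_{j=0}^rt_jV_i^{-1/2}U_{ij}V_i^{-1/2},\qquad
\|h\|_i^2=|\mu_i|^2+\|B_i\|_F^2+\alpha^2(\operatorname{Tr}B_i)^2 .
$$
An estimator is called *consistent* if $\max_i\|\hat\theta-\theta\|_i\to0$ and $\hat\sigma_j^2/\sigma_j^2\to1$ for all $j$, in probability.

## 3 Asymptotic properties for unbalanced designs

### 3.1 Asymptotic normality

In this subsection $\theta$ may depend on $n$, and $\alpha=\alpha_n\ge0$ is any bounded sequence. We assume that $\Psi$ is nonsingular. Let $K_n$ be the ratio of the largest to the smallest eigenvalue of $\Psi^{-1}\Omega$, and let $\gamma_n^2=\max_i\operatorname{Tr}(\Sigma\Psi_i)/c_i$. The following conditions say that the nominal covariance matrix $\Sigma$ is small.

**(U1)** $K_n\gamma_n^2\to0$.

**(U2)** For each $j$ we have $\sigma_j^2>0$, and the diagonal entry of $\Sigma$ corresponding to $\sigma_j^2$ is $o(\sigma_j^4)$.

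The share of group $i$ in the variance of the estimating function is $\ell_i=\operatorname{Tr}(\Omega^{-1}\Omega_i)>0$, and $\sum_i\ell_i=d$. Put
$$
\Delta_i=\frac{\log(1/\ell_i)-n_i\,\mathcal I(2\alpha)}{1+\alpha\sqrt{n_i}} .
$$
Our criterion is
$$
\sum_{i:\ \Delta_i\le M}\ell_i\longrightarrow0\qquad\text{for every fixed }M. \tag{N}
$$

**Theorem 1.** *Assume (U1) and (U2).*

*(i) There is a consistent sequence $\hat\theta$, which is a root with probability tending to one, such that*
$$
\Omega^{-1/2}\Psi(\hat\theta-\theta)=\Omega^{-1/2}\sum_i\psi_i+o_P(1). \tag{1}
$$
*Any sequence of roots for which the left side is bounded in probability equals $\hat\theta$ with probability tending to one.*

*(ii) Condition (N) holds if and only if $\max_i\ell_i\to0$ and*
$$
\Omega^{-1/2}\Psi(\hat\theta-\theta)\xrightarrow{\ d\ }N(0,I_d). \tag{2}
$$

*(iii) Under (N), the standardized estimators of the fixed effects and of the variance components are asymptotically independent.*

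Section SM–5 shows that the assumptions used by SGBA imply (U1), (U2) and (N).

### 3.2 Consistency of the global minimizer

From now on $\alpha>0$ and the positive variance components are fixed, unless stated otherwise.

In an unbalanced design the error variance must be bounded below before $H_n$ can be minimized. Indeed, suppose that group 1 is larger than all the others and that $X_1$ has full row rank. Fit that group exactly and multiply all variance components by $s\downarrow0$. Its term in $H_n$ is negative and of order $s^{-\alpha n_1/2}$. It dominates the other terms, so $\inf H_n=-\infty$. We therefore use the vanishing lower bound
$$
\Theta_n=\{(\beta',\tau):\ \beta'\in\mathbb R^k,\ \tau_0\ge1/\log n,\ \tau_1,\dots,\tau_r\ge0\}.
$$

The objective function gives group $i$ the weight $w_i=c_i/\sum_lc_l$. Put $\|h\|^2=\sum_iw_i\|h\|_i^2$ and
$$
D_n=\sum_iw_i\log\frac1{w_i}-\mathcal I(\alpha)\sum_iw_in_i,\qquad
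\Phi_n(\kappa)=\sum_iw_i^\kappa e^{n_i\varphi(\kappa)} .
$$
The function $\Phi_n$ is convex, with $\Phi_n(1)=1$ and $\Phi_n'(1)=-D_n$. Let $\varepsilon_n=\Phi_n(\kappa_n)$ be its minimum over $[0,2]$. Thus $\kappa_n>1$ if $D_n>0$, and $\kappa_n<1$ if $D_n<0$.

We assume that the following hold for some sequence $L=L_n\ge\log n$.

**(G1)** $n_i\le L$ and $L^{-1}\le\|Z_{ij}\|_{op}\le L$ for all $i$ and all $j\ge1$.

**(G2)** $\|\cdot\|$ is a norm, and $|t|+\max_i\|h\|_i\le L\|h\|$ for all $h=(b,t)$.

**(G3)** $L^C\varepsilon_n\to0$ for every constant $C$.

Typically $L$ is a power of $\log n+\max_in_i$. Condition (G3) excludes borderline designs, for which the minimum of $\Phi_n$ is not much below $\Phi_n(1)$. It does not prescribe the sign of $D_n$.

**Theorem 2.** *Assume (G1)–(G3). Then $H_n$ attains its minimum on $\Theta_n$. Let $\hat\theta$ be any minimizer.*

*(i) If $D_n>0$ for all large $n$, then $\hat\theta$ is consistent and is a root with probability tending to one. Moreover, $\|\hat\theta-\theta\|=O_P(L\varepsilon_n^{1/\kappa_n})$.*

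*(ii) If, in addition, $K_n\le L$, then (1) and parts (ii) and (iii) of Theorem 1 hold for $\hat\theta$. Conditions (U1) and (U2) are not needed.*

*(iii) If $D_n<0$ for all large $n$, then, with probability tending to one, every minimizer and every root in $\Theta_n$ has fitted covariance matrices satisfying*
$$
\max_i\Big|\log\frac{|\hat V_i|}{|V_i|}\Big|\ \ge\ \frac1{2\alpha}\log\frac1{\varepsilon_n}\longrightarrow\infty .
$$
*Hence no sequence of roots or minimizers is consistent. If also $\max_in_i=O(\log(1/\varepsilon_n))$, the vector of estimated variance components stays a fixed distance from the true one, with probability tending to one.*

### 3.3 Inference on the fixed effects

An estimator can be consistent while (2) fails. Inference remains possible with a random normalization. Let $S_i=X_i^\top V_i^{-1}X_i$ and $\bar S=\sum_iw_iS_i$. At the minimizer, let
$$
\hat f_i=f_i(Y_i;\hat\theta),\qquad \hat S_i=X_i^\top\hat V_i^{-1}X_i,\qquad \hat Q_i=(Y_i-X_i\hat\beta)^\top\hat V_i^{-1}(Y_i-X_i\hat\beta),
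$$
and define
$$
\hat\Psi_\beta=\frac1{1+\alpha}\sum_i\hat f_i^{\,\alpha}\hat S_i,\qquad
\hat\Omega_\beta=\sum_i\hat f_i^{\,2\alpha}\,\frac{\hat Q_i}{n_i}\,\hat S_i .
$$
We need one more condition.

**(G4)** $S_i\succeq L^{-1}\bar S$ for all $i$. There is $\delta>0$ such that $\max\{w_i:n_i\le P\}=O(n^{-1/2-\delta})$ for each fixed $P$.

The first part requires every $X_i$ to have full column rank. The second is vacuous when $\min_in_i\to\infty$.

**Theorem 3.** *Assume (G1)–(G4), and that $D_n>0$ for all large $n$. Then, whether or not (N) holds,*
$$
(\hat\beta-\beta)^\top\hat\Psi_\beta\hat\Omega_\beta^{-1}\hat\Psi_\beta(\hat\beta-\beta)\xrightarrow{\ d\ }\chi^2_k .
$$

### 3.4 Two particular examples

The claims in this subsection are verified in Section SM–5.

**Two group sizes.** Consider the random intercept model $Y_i=(\beta+u_i)\mathbf 1+\epsilon_i$. Half of the groups have size $p$ and half have size $2p$, with $(\log n)/p\to\lambda\in(0,\infty)$. There are two thresholds $\lambda_1<\lambda_2$.

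| Value of $2\pi\sigma_0^2$ | $\lambda_1$ | $\lambda_2$ |
|---|---|---|
| below $(1+\alpha)^{-1/\alpha}$ | $2\,\mathcal I(\alpha)$ | $2\,\mathcal I(2\alpha)$ |
| strictly between $(1+\alpha)^{-1/\alpha}$ and $(1+2\alpha)^{-1/(2\alpha)}$ | $\mathcal I(\alpha)$ | $2\,\mathcal I(2\alpha)$ |
| above $(1+2\alpha)^{-1/(2\alpha)}$ | $\mathcal I(\alpha)$ | $\mathcal I(2\alpha)$ |

For $\lambda<\lambda_1$ the variance components are not estimated consistently. For $\lambda>\lambda_1$ the global minimizer is consistent and Theorem 3 applies. The limit (2) fails for $\lambda_1<\lambda<\lambda_2$ and holds for $\lambda>\lambda_2$.

Two features are specific to unbalanced data. When $\mathcal I(\alpha)<\lambda<2\mathcal I(\alpha)$, consistency depends on the unit in which the response is recorded. In the middle row, the large groups decide whether (2) holds although their total weight tends to zero.

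**Equal group sizes.** Let $n_i=p$ and $Z_{ij}=Z_j$ for all $i$. Suppose that $\bar S$ is nonsingular and that, for a constant $K$, we have $S_i\preceq K\bar S$ and $\sum_j(t_j/\sigma_j^2)^2\le K\|B_i\|_F^2$. For any bounded sequence $\alpha$, condition (N) becomes
$$
\frac{\log n-p\,\mathcal I(2\alpha)}{1+\alpha\sqrt p}\longrightarrow\infty, \tag{3}
$$
and it implies (U1) and (U2). Since $\mathcal I(2\alpha)\le\alpha^2$, condition (3) puts no restriction on $p$ when $\alpha=O(p^{-1/2})$. This covers the choices $1/(p+1)$ and $2/p$ recommended by SGBA.

For fixed $\alpha$ we have $D_n=\log n-p\,\mathcal I(\alpha)$. On the inconsistent side, the limit can be computed.

**Proposition 1.** *Let $n_i=p$ and $Z_{ij}=Z_j$, with $q=\sum_jq_j$ fixed. Assume (G1) with $\log L=o(p)$, and let $(\log n)/p\to\mathcal I(a)$ for some $a\in[0,\alpha]$. Then every minimizer of $H_n$ on $\Theta_n$ satisfies*
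$$
\frac{\hat\sigma_0^2}{\sigma_0^2}\xrightarrow{\ P\ }\frac{\alpha}{a+(1+a)\log\frac{1+\alpha}{1+a}} .
$$
*The limit exceeds one when $a<\alpha$.*

If $p/\log n\to\infty$, the limit is $\alpha/\log(1+\alpha)$. At $\alpha=0.5$ this overestimates the error variance by about 23%, with no contamination present.

## 4 Conclusions

We have extended the asymptotic theory of the MDPDE to unbalanced LMMs with growing groups. Consistency of the global minimizer is governed by the weights $w_i$ and the constant $\mathcal I(\alpha)$. The usual normal limit is governed by the variance shares $\ell_i$ and the constant $\mathcal I(2\alpha)$. Where the first property holds without the second, Theorem 3 supplies confidence regions for the fixed effects.

The results assume a correctly specified Gaussian model and fixed $k$ and $r$. The global results also need a fixed $\alpha$, and they leave open the borderline designs excluded by (G3). Theorem 3 does not cover rank-deficient $X_i$, which arise when an intercept is combined with a group-level covariate.

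# Supplementary Material

Section SM–1 collects the tools. Sections SM–2, SM–3 and SM–4 prove Theorems 1, 2 and 3. Section SM–5 treats the special cases.

The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line. In SM–1 and SM–2 they depend only on $d$ and $\sup_n\alpha_n$. Afterwards they may also depend on the fixed $\alpha$ and variance components. We write $\asymp$ for two-sided bounds with such constants.

## SM–1 Preliminary results

Besides the Lindeberg–Feller theorem, we use the following known facts.

**(T1)** A polynomial $P$ of degree at most two in a Gaussian vector satisfies $\|P\|_{L^s}\le(s-1)\|P\|_{L^2}$ for $s\ge2$ (Janson, 1997, Chapter 5).

**(T2)** A nonzero polynomial $P$ of degree at most four in a Gaussian vector satisfies $\Pr(|P|\le\delta E|P|)\le C\delta^{1/4}$, with an absolute constant $C$ (Carbery and Wright, 2001).

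**(T3)** Independent centred variables satisfy $E|\sum_i\zeta_i|^\kappa\le2\sum_iE|\zeta_i|^\kappa$ for $1\le\kappa\le2$ (von Bahr and Esseen, 1965).

**(T4)** Let $g_i$ be independent random functions on $\mathbb R^k$, each the exponential of a polynomial of degree at most two, with integrable suprema $g_i^*$. Then
$$
E\sup\Big|\sum_i(g_i-Eg_i)\Big|\le C_k\,E\Big(\sum_ig_i^{*2}\Big)^{1/2}\le C_k\Big(\sum_iEg_i^{*\kappa}\Big)^{1/\kappa},\qquad1\le\kappa\le2 .
$$
The first bound is the maximal inequality for processes of bounded pseudodimension (Pollard, 1990, Sections 4 and 7). It applies because the vectors $(\log g_i(\beta'))_i$ lie in a space of dimension at most $(k+1)(k+2)/2$, and increasing maps of the coordinates do not raise the pseudodimension.

**(T5)** If $(\log n)/p\to\mathcal I(a)$ with $a\ge0$, the minimum of $n$ independent $\chi^2_p$ variables, divided by $p$, tends in probability to $1/(1+a)$. This follows from Cramér's theorem, which gives $p^{-1}\log\Pr(\chi_p^2\le p/(1+a))\to-\mathcal I(a)$.

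Let $E_a$ denote expectation when $z_i\sim N(0,(1+a)^{-1}I)$. Then
$$
E[W_i^\kappa g(z_i)]=e^{n_i\varphi(\kappa)}E_{\kappa\alpha}\,g(z_i). \tag{4}
$$
Since $h^\top s_i=\mu_i^\top z_i+\frac12(z_i^\top B_iz_i-\operatorname{Tr}B_i)$,
$$
E_a(h^\top s_i)=-\frac{a\operatorname{Tr}B_i}{2(1+a)},\qquad
E_a(h^\top s_i)^2=\frac{|\mu_i|^2}{1+a}+\frac{2\|B_i\|_F^2+a^2(\operatorname{Tr}B_i)^2}{4(1+a)^2}. \tag{5}
$$
By (4),
$$
h^\top\Psi_ih=c_iE_\alpha(h^\top s_i)^2,\qquad h^\top\Omega_ih=c_i^2\{v_iE_{2\alpha}(h^\top s_i)^2-(E_\alpha h^\top s_i)^2\}.
$$
Both matrices are block diagonal. Because $v_i\ge1$ and $2/(1+2\alpha)>1/(1+\alpha)$, we obtain
$$
h^\top\Psi_ih\asymp c_i\|h\|_i^2,\qquad h^\top\Omega_ih\asymp c_i^2v_i\|h\|_i^2 . \tag{6}
$$

Define
$$
\Lambda_i(h)=\log\frac{f_i(Y_i;\theta+h)}{f_i(Y_i;\theta)},\qquad m_i=|I+B_i|^{-\alpha/2},\qquad
\rho_i(h)=c_i\Big\{\frac{m_i-1}{1+\alpha}-W_i\frac{e^{\alpha\Lambda_i(h)}-1}{\alpha}\Big\},
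$$
with $\rho_i=-\Lambda_i$ at $\alpha=0$. Then $\sum_i\rho_i(h)$ is a positive multiple of $H_n(\theta+h)-H_n(\theta)$. Differentiation gives $\nabla\rho_i(0)=-\psi_i$ and $E\nabla^2\rho_i(0)=\Psi_i$. For complex $h$, put $\|h\|_i^2=\|\operatorname{Re}h\|_i^2+\|\operatorname{Im}h\|_i^2$.

**Lemma 1.** *There are a constant $\delta_0>0$ and functions $T_i,G_i\ge1$ of $z_i$ with the following properties.*

*(a) $|h^\top s_i|\le T_i\|h\|_i$ and $T_i\le C(n_i+R_i)$. Also $E_ae^{cT_i}\le C$ for $0\le a\le2\alpha$.*

*(b) $\Lambda_i$ is holomorphic on $\|h\|_i<1/2$, and $|\Lambda_i(h)|\le CT_i\|h\|_i$ there.*

*(c) $EG_i^\kappa\le Ce^{n_i\varphi(\kappa)}$ for $1\le\kappa\le2$. For $j=1,2,3$ and $\|h\|_i\le\delta_0$,*
$$
|D^j\rho_i(h)[g_1,\dots,g_j]|\le Cc_iG_i\|g_1\|_i\cdots\|g_j\|_i .
$$

*Proof.* Take $T_i=1+\sup\{|h^\top s_i|+|B_iz_i|^2\}$, the supremum being over real $h$ with $\|h\|_i\le1$. The first two bounds in (a) are immediate.

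Let $h_l$ be an orthonormal basis for $\|\cdot\|_i$ modulo its null space. It has at most $d$ elements, and
$$
T_i\le1+\sum_l\{|h_l^\top s_i|+|B_i(h_l)z_i|^2\}.
$$
The polynomials on the right have bounded second moments under $E_a$, by (5) and $E_a|Bz_i|^4\le3\|B\|_F^4$. The exponential moment follows from (T1).

For (b), use the identity
$$
\Lambda_i(h)=h^\top s_i+\tfrac12\operatorname{Tr}\{B_i-\log(I+B_i)\}-\tfrac12(\mu_i+B_iz_i)^\top(I+B_i)^{-1}(\mu_i+B_iz_i).
$$
When $\|B_i\|_F<1/2$, power series give $\|(I+B_i)^{-1}\|_{op}\le2$ and
$$
|\operatorname{Tr}\{B_i-\log(I+B_i)\}|\le\|B_i\|_F^2 . \tag{7}
$$
This proves (b). It also shows that $m_i$ is holomorphic and bounded on the same set.

For (c), put $G_i=1+W_ie^{cT_i/2}$ with $c$ from (a). The moment bound follows from (4). We have $|(e^{\alpha\Lambda}-1)/\alpha|\le e^{(1+\alpha)|\Lambda|}$. Hence, for small $\delta_0$, part (b) gives $|\rho_i|\le Cc_iG_i$ on the complex set $\|h\|_i\le4\delta_0$. Apply Cauchy's estimate to $\rho_i(h+\sum_l\zeta_lg_l)$ on the polydisc $|\zeta_l|\le\delta_0/\|g_l\|_i$. A direction with $\|g_l\|_i=0$ gives a zero derivative. ∎

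## SM–2 Proof of Theorem 1

Put $\xi_i=\Omega^{-1/2}\psi_i$ and $\xi=\sum_i\xi_i$. Then $E|\xi_i|^2=\ell_i$ and $\operatorname{Var}\xi=I_d$.

**Lemma 2.** *Condition (N) holds if and only if $\max_i\ell_i\to0$ and $\xi\to N(0,I_d)$ in distribution.*

*Proof.* If $\ell_i\ge\delta$, then $\Delta_i\le\max\{0,\log(1/\delta)\}$. So (N) implies $\max_i\ell_i\to0$, and we may assume the latter throughout.

By the Lindeberg–Feller theorem, convergence of $\xi$ is equivalent to the Lindeberg condition for the $\xi_i$. For necessity, apply that theorem to each coordinate.

Let $\zeta_i=c_iW_i\Omega^{-1/2}s_i$, so that $\xi_i=\zeta_i-E\zeta_i$. Write $|\zeta_i|^2=\ell_i\omega_iA_i$, where
$$
\omega_i=W_i^2/v_i,\qquad A_i=c_i^2v_i|\Omega^{-1/2}s_i|^2/\ell_i .
$$
The variable $A_i$ is a polynomial of degree at most four in $z_i$. By (6) and Lemma 1(a), $A_i\le CT_i^2$. By (4),
$$
1\le E|\zeta_i|^2/\ell_i=E_{2\alpha}A_i,\qquad E_{2\alpha}A_i^2\le C .
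$$
In particular $\max_i|E\zeta_i|\le C\max_i\sqrt{\ell_i}\to0$. So the Lindeberg conditions for the $\xi_i$ and the $\zeta_i$ are equivalent. By (4), the latter reads
$$
\sum_i\ell_i\,E_{2\alpha}\big[A_i\,1\{\ell_i\omega_iA_i>\delta\}\big]\to0\qquad\text{for every }\delta>0. \tag{8}
$$
Under $E_{2\alpha}$, the variable $(1+2\alpha)R_i$ is $\chi^2_{n_i}$. Direct computation gives
$$
\log(\ell_i\omega_i)=-(1+\alpha\sqrt{n_i})\Delta_i+\alpha\sqrt{n_i}\,N_i,\qquad
N_i=\frac{n_i-(1+2\alpha)R_i}{(1+2\alpha)\sqrt{n_i}} .
$$
Here $N_i$ has mean zero and variance at most two.

Suppose that (N) holds. If $\Delta_i>M>0$, the event in (8) requires $N_i>M/2$ or $A_i>\delta e^{M/2}$. Its probability tends to zero as $M\to\infty$, uniformly in $i$ and $n$. By the Cauchy–Schwarz inequality and $\sum_i\ell_i=d$, so does the total contribution of these groups. The remaining groups contribute at most $C\sum_{\Delta_i\le M}\ell_i\to0$. Thus (8) holds.

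Conversely, fix $M>0$. There are constants $c_M,C_M>0$ such that, for every group size, the event $N_i\ge M-C_M/\sqrt{n_i}$ has probability at least $c_M$. For large sizes this follows from the central limit theorem. For the finitely many other sizes, choose $C_M$ so that the event contains $\{N_i\ge0\}$.

If $\Delta_i\le M$, then $\log(\ell_i\omega_i)\ge-M-\alpha C_M$ on this event. By (T2), there is $\delta_M>0$ such that $A_i<\delta_M$ has probability at most $c_M/2$. For sufficiently small $\delta$, depending on $M$, the sum in (8) is therefore at least
$$
\tfrac12c_M\delta_M\sum_{\Delta_i\le M}\ell_i .
$$
So (8) implies (N). ∎

We now prove part (i). Let $\mathcal R=\Psi^{-1}\Omega^{1/2}$, so that $\Sigma=\mathcal R\mathcal R^\top$. By (6), $\|\mathcal Ry\|_i\le C\gamma_n|y|$ for all $i$.

By (U1) and (U2), we may choose $M_n\to\infty$ so slowly that $M_n\gamma_n\sqrt{K_n}\to0$ and the variance components of $\theta+\mathcal Ry$ are $\sigma_j^2(1+o(1))$, uniformly on $|y|\le M_n$. On this ball define
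$$
F(y)=\Omega^{-1/2}\sum_i\nabla\rho_i(\mathcal Ry).
$$
Then $F(0)=-\xi$ and $E\,DF(0)=I_d$.

For unit vectors $x,x'$, put $g=\Omega^{-1/2}x$ and $g'=\mathcal Rx'$. Then $g^\top\Omega g=1$ and $(g^\top\Psi g)(g'^\top\Psi g')\le K_n$. Lemma 1(c) and (6) give
$$
\operatorname{Var}\{x^\top DF(0)x'\}\le C\sum_ic_i^2v_i\|g\|_i^2\|g'\|_i^2\le C\gamma_n^2,
$$
and
$$
E\sup_{|y|\le M_n}|x^\top\{DF(y)-DF(0)\}x'|\le CM_n\gamma_n\sum_ic_i\|g\|_i\|g'\|_i\le CM_n\gamma_n\sqrt{K_n}.
$$
Hence $e_n=\sup_{|y|\le M_n}\|DF(y)-I_d\|_{op}\to0$ in probability.

With probability tending to one, $e_n\le1/2$ and $|\xi|\le M_n/2$. The map $y\mapsto y-F(y)$ is then a contraction of the ball into itself. Its unique fixed point $\hat y$ satisfies $|\hat y-\xi|\le2e_n|\xi|$.

Thus $\hat\theta=\theta+\mathcal R\hat y$ is a consistent root satisfying (1). Since $M_n\to\infty$, uniqueness in the ball gives the last claim of (i). Part (ii) follows from Lemma 2. Part (iii) holds because $\Psi$ and $\Omega$ are block diagonal. ∎

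## SM–3 Proof of Theorem 2

Write $\varepsilon=\varepsilon_n$, and let $n$ be large. For $\vartheta=(\beta',\tau)\in\Theta_n$, put
$$
V_i(\tau)=\sum_j\tau_jU_{ij},\qquad Q_i(\vartheta)=(Y_i-X_i\beta')^\top V_i(\tau)^{-1}(Y_i-X_i\beta'),
$$
$$
m_i(\tau)=\Big(\frac{|V_i(\tau)|}{|V_i|}\Big)^{-\alpha/2},\qquad W_i(\vartheta)=(1+\alpha)^{n_i/2}e^{-\alpha Q_i(\vartheta)/2},\qquad W_i^*(\tau)=\sup_{\beta'}W_i(\beta',\tau).
$$
Then $H_n$ is a positive multiple of
$$
\mathcal M(\vartheta)=\bar m(\tau)-\Big(1+\frac1\alpha\Big)\mathcal B(\vartheta),\qquad
\bar m=\sum_iw_im_i,\qquad\mathcal B=\sum_iw_im_iW_i(\vartheta).
$$

By (G1), we have $V_i\preceq L^3I$, $V_i(\tau)\succeq L^{-1}I$ and $\|V_i(\tau)\|_{op}\ge L^{-2}\max_j\tau_j$. Thus $|V_i(\tau)|/|V_i|\ge L^{-6L}\max_j\tau_j$. In particular,
$$
\max_j\tau_j>e^{L^2}\quad\Longrightarrow\quad m_i(\tau)(1+\alpha)^{n_i/2}\le e^{-\alpha L^2/4}\quad\text{for all }i. \tag{9}
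$$

**Existence.** Fix $n$ and the data. As $\max_j\tau_j\to\infty$, the function $\mathcal M$ tends to zero uniformly in $\beta'$. It is negative at $\beta'=\beta$ for large $\tau_0$. So along a subsequence of a minimizing sequence, $\tau$ converges and each $X_i\beta'$ either converges or diverges in norm.

The range of a linear map is closed, so the finite limits are attained simultaneously at some $\beta^*$. The other groups have $W_i(\vartheta)\to0$ along the sequence, and positive values of $W_i$ at $\beta^*$. Hence $\beta^*$, with the limiting $\tau$, attains the infimum.

**Lemma 3.** *For $0\le\kappa\le2$ and every admissible $\tau$,*
$$
EW_i^*(\tau)^\kappa\le L^Ce^{n_i\varphi(\kappa)}m_i(\tau)^{-\kappa/(1+\kappa\alpha)} .
$$

*Proof.* Let $\Gamma=V_i^{1/2}V_i(\tau)^{-1}V_i^{1/2}\preceq L^4I$ and $a=\kappa\alpha$. Generalized least squares gives $\inf_{\beta'}Q_i=z_i^\top\Gamma_0z_i$, where $0\preceq\Gamma_0\preceq\Gamma$ and $\Gamma-\Gamma_0$ has rank at most $k$. Eigenvalue interlacing and the inequality $1+ax\ge(1+a)x^{a/(1+a)}$ give
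$$
|I+a\Gamma_0|\ge(1+aL^4)^{-k}|I+a\Gamma|\ge L^{-C}(1+a)^{n_i}|\Gamma|^{a/(1+a)} .
$$
Now use $Ee^{-az_i^\top\Gamma_0z_i/2}=|I+a\Gamma_0|^{-1/2}$ and $|\Gamma|=m_i^{2/\alpha}$. ∎

**Lemma 4.** *Let $0<\eta\le1$ and $C_0=11(r+1)$. There is a set $\mathcal G_\eta$ of at most $(L/\eta)^{C_0}$ admissible points with the following property. For each admissible $\tau$ with $\max_j\tau_j\le e^{L^2}$, some $\tau'\in\mathcal G_\eta$ satisfies, for all $i$ and $\beta'$,*
$$
V_i(\tau)\preceq V_i(\tau')\preceq(1+C\eta L^{-2})V_i(\tau),
$$
$$
m_i(\tau')\le m_i(\tau)\le(1+\eta)m_i(\tau'),\qquad W_i(\beta',\tau)\le W_i(\beta',\tau').
$$

*Proof.* Let $\delta=\eta L^{-5}$. Round each $\tau_j$ up to a number $\delta(1+\delta)^l$ with $l\ge0$ an integer. Each coordinate takes at most $C\delta^{-2}\le(L/\eta)^{11}$ values.

We have $\tau_j\le\tau_j'\le(1+\delta)\tau_j+\delta$ and $U_{ij}\preceq L^3V_i(\tau)$. This gives the first display. The second follows from the first and $n_i\le L$. ∎

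**Lemma 5.** *For all $\vartheta\in\Theta_n$,*
$$
E\mathcal B(\vartheta)\le\bar m^{\alpha/(1+\alpha)},\qquad E\mathcal M(\vartheta)+\frac1\alpha\ge c\min\{\|\vartheta-\theta\|^2,L^{-2}\}.
$$

*Proof.* Let $h=\vartheta-\theta$, and let $\nu_l$ be the eigenvalues of $I+B_i$. A Gaussian integral gives $EW_i(\vartheta)=m_i^{-1/(1+\alpha)}\mathcal A_i$, where
$$
-2\log\mathcal A_i=\sum_l\Big\{\log\frac{\nu_l+\alpha}{1+\alpha}-\frac{\log\nu_l}{1+\alpha}\Big\}+\alpha\mu_i^\top\{(1+\alpha)I+B_i\}^{-1}\mu_i .
$$
The summand vanishes at $\nu=1$ and has derivative $\alpha(\nu-1)/\{(1+\alpha)\nu(\nu+\alpha)\}$. So it is at least $c\min\{1,(\nu-1)^2\}$. Thus $\mathcal A_i\le1$, and Jensen's inequality gives the first claim.

Next, $E\mathcal M+1/\alpha=\sum_iw_ie_i$, where
$$
e_i=\Big\{m_i-\frac{1+\alpha}\alpha m_i^{\alpha/(1+\alpha)}+\frac1\alpha\Big\}+\frac{1+\alpha}\alpha m_i^{\alpha/(1+\alpha)}(1-\mathcal A_i).
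$$
The expression in braces vanishes at $m_i=1$ and has derivative $1-m_i^{-1/(1+\alpha)}$. So it is at least $c\min\{1,(\log m_i)^2\}$.

If $e_i$ is below a small constant, it follows that $(\log m_i)^2\le Ce_i$ and $-\log\mathcal A_i\le Ce_i$. Hence $\|B_i\|_F^2+|\mu_i|^2\le Ce_i$, and (7) gives $(\operatorname{Tr}B_i)^2\le Ce_i$. In all cases, therefore, $e_i\ge c\min\{1,\|h\|_i^2\}$. By (G2), this is at least $c\|h\|_i^2/\max\{1,L^2\|h\|^2\}$. Summing with the weights $w_i$ gives the second claim. ∎

**Proof of (i).** Here $\kappa=\kappa_n\in(1,2]$.

*Step 1: a uniform deviation bound.* Fix $\tau$ and split the groups according to whether $m_i\le\varepsilon^{-1/4}$.

By (T4) and Lemma 3, the groups with $m_i\le\varepsilon^{-1/4}$ contribute to $E\sup_{\beta'}|\mathcal B-E\mathcal B|$ at most
$$
L^C\varepsilon^{-1/4}\Phi_n(\kappa)^{1/\kappa}\le L^C\varepsilon^{1/4}.
$$
By Lemma 3 with exponent one, the other groups contribute at most $2\sum w_im_iEW_i^*\le L^C\varepsilon^{\delta_1}\bar m$, where $\delta_1=1/\{4(1+\alpha)\}$. Thus
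$$
E\sup_{\beta'}|\mathcal B-E\mathcal B|\le L^C\varepsilon^{\delta_1}(1+\bar m).
$$
Take $\eta=\varepsilon^{\delta_1/(C_0+2)}$. By Markov's inequality and a union bound, outside an event of probability at most $L^C\eta\to0$,
$$
|\mathcal B-E\mathcal B|\le\eta(1+\bar m)\quad\text{on }\mathbb R^k\times\mathcal G_\eta\text{ and at }\theta. \tag{10}
$$

*Step 2: localization.* Work on the event (10). A minimizer satisfies $\mathcal M(\hat\theta)\le\mathcal M(\theta)\le-1/\alpha+C\eta$. By (9), its variance components are at most $e^{L^2}$.

Let $\vartheta'=(\hat\beta,\tau')$ be the rounded point of Lemma 4. That lemma, (10) and the first claim of Lemma 5 give
$$
\mathcal M(\hat\theta)\ge\bar m(\tau')-\Big(1+\frac1\alpha\Big)(1+\eta)\mathcal B(\vartheta')\ge(E\mathcal M)(\vartheta')-C\eta\{1+\bar m(\tau')\}.
$$
Since $E\mathcal M\ge\bar m-(1+1/\alpha)\bar m^{\alpha/(1+\alpha)}$, we first obtain $\bar m(\tau')\le C$. It follows that $(E\mathcal M)(\vartheta')+1/\alpha\le C\eta$. As $\eta=o(L^{-2})$, Lemma 5 gives $\|\vartheta'-\theta\|\le C\sqrt\eta$.

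By (G2), we now have $V_i(\tau')\preceq2V_i$ for all $i$. Lemma 4 then gives $\|\vartheta'-\hat\theta\|_i\le C\eta$. Hence $\|\hat\theta-\theta\|\le C\sqrt\eta$. By (G2) and (G3), $\hat\theta$ is consistent and lies in the interior of $\Theta_n$. It is therefore a root.

*Step 3: linearization.* Let $J=\Psi/\sum_lc_l$, so that $h^\top Jh\asymp\|h\|^2$. Lemma 1(c), (G2) and (T3) give
$$
\Big\|\Psi^{-1}\sum_i\psi_i\Big\|=O_P(L\varepsilon^{1/\kappa}).
$$
The same results, with $\sum_iw_iG_i=O_P(1)$, give
$$
\Big\|\Psi^{-1/2}\sum_i\nabla^2\rho_i(h)\,\Psi^{-1/2}-I_d\Big\|_{op}\le O_P(L^2\varepsilon^{1/\kappa})+O_P(L^3)\|h\|, \tag{11}
$$
uniformly on $\|h\|\le\delta_0/L$. Integrating the Hessian from $\theta$ to $\hat\theta$ yields
$$
\Psi^{1/2}(\hat\theta-\theta)=\{I_d+O_P(L^3\sqrt\eta)\}\Psi^{-1/2}\sum_i\psi_i . \tag{12}
$$
This gives the stated rate.

**Proof of (ii).** The matrix $\Omega^{-1/2}\Psi^{1/2}$ has condition number $\sqrt{K_n}$. Multiplying (12) by it gives (1), with remainder $O_P(\sqrt{K_n}L^3\sqrt\eta)\,|\xi|=o_P(1)$. Now apply Lemma 2, whose proof did not use (U1) or (U2).

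**Proof of (iii).** Here $\kappa=\kappa_n\in(0,1)$. At a root, the derivative of $s\mapsto\mathcal M(\beta',s\tau)$ vanishes at $s=1$. That is,
$$
\sum_iw_im_iW_i(\vartheta)\{n_i-Q_i(\vartheta)\}=\frac\alpha{1+\alpha}\sum_iw_im_in_i .
$$
At a minimizer, $\mathcal M<0$. In either case $\mathcal B\ge L^{-2}\bar m$.

Suppose that such a point has $\varepsilon^{1/4}\le m_i\le\varepsilon^{-1/4}$ for all $i$. Since $\varepsilon\ge e^{-CL}$, (9) shows that $\max_j\tau_j\le e^{L^2}$. Lemma 4 then gives $\tau'\in\mathcal G_1$ with
$$
\min_im_i(\tau')\ge\tfrac12\varepsilon^{1/4},\qquad\sum_iw_iW_i^*(\tau')\ge L^{-2}\varepsilon^{1/2}.
$$
For a fixed $\tau'$ satisfying the first inequality, subadditivity of $x^\kappa$ and Lemma 3 give
$$
E\Big(\sum_iw_iW_i^*(\tau')\Big)^\kappa\le L^C\varepsilon^{-1/4}\Phi_n(\kappa)=L^C\varepsilon^{3/4}.
$$
So the second inequality has probability at most $L^C\varepsilon^{1/4}$. By (G3), the union bound over $\mathcal G_1$ tends to zero. This proves the displayed bound in (iii).

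By (7), $\|h\|_i<1/2$ implies $|\log m_i|\le C$, so consistency is impossible. The last claim follows from
$$
\big|\log(|\hat V_i|/|V_i|)\big|\le n_i\max_j\big|\log(\hat\sigma_j^2/\sigma_j^2)\big|. \qquad ∎
$$

## SM–4 Proof of Theorem 3

Write $\tilde O(x)$ for $O_P(L^Cx)$ with some constant $C$. The statistic is unchanged by a linear change of coordinates in $\beta$ and by a common rescaling of the $\hat f_i^{\,\alpha}$. We may therefore take $\bar S=I_k$ and replace $c_i$ by $w_i$. Then $L^{-1}I\preceq S_i\preceq L^2I$. Put
$$
\Xi^2=\sum_iw_i^2W_i^2,\qquad\Omega_*=\sum_iw_i^2W_i^2\frac{R_i}{n_i}S_i,\qquad\xi_*=\sum_iw_iW_iX_i^\top V_i^{-1/2}z_i .
$$
Since $n_i\le L$ and $\log n\le L$, the event $\max_iR_i\le L^2$ has probability tending to one. We work on this event, where $\max_iT_i\le CL^2$. By Theorem 2, $\hat\theta-\theta=(\hat b,\hat t)$ has norm $\tilde O(\sqrt\varepsilon)$.

*Step 1: the estimated matrices.* By Lemma 1(b) and direct expansion, uniformly in $i$,
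$$
\hat f_i^{\,\alpha}=w_iW_i\{1+\tilde O(\sqrt\varepsilon)\},\qquad \hat Q_i=R_i+\tilde O(\sqrt\varepsilon),\qquad \hat S_i=S_i+\tilde O(\sqrt\varepsilon).
$$
By (T3), $\sum_iw_iW_i=1+\tilde O(\sqrt\varepsilon)$ and $\sum_iw_iW_iS_i=I+\tilde O(\sqrt\varepsilon)$. Hence
$$
(1+\alpha)\hat\Psi_\beta=I+\tilde O(\sqrt\varepsilon),\qquad\hat\Omega_\beta=\Omega_*+\tilde O(\sqrt\varepsilon\,\Xi^2). \tag{13}
$$

*Step 2: the equation for $\beta$.* This equation is $F(\hat b,\hat t)=0$, where now
$$
F(b,t)=\sum_iw_iW_ie^{\alpha\Lambda_i(b,t)}X_i^\top V_i^{-1/2}(I+B_i)^{-1}(z_i-\mu_i).
$$
Apply (11) on the segment from $(0,\hat t)$ to $(\hat b,\hat t)$. This gives
$$
\hat b/(1+\alpha)=\{I+\tilde O(\sqrt\varepsilon)\}F(0,\hat t).
$$

By (G1), $\|(0,t)\|_i\le L^C|t|$. So, for a large constant $C_1$, the $i$-th summand of $F(0,t)$ is holomorphic on a neighbourhood of the polydisc $\max_j|t_j|\le L^{-C_1}$. It is bounded on that polydisc by $L^Cw_iW_i$, and it is odd in $z_i$.

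Condition on the unordered pairs $\{z_i,-z_i\}$. The summands then carry independent random signs, so $E|F(0,t)|^2\le L^C\Xi^2$ at each point of the polydisc. By Cauchy's integral formula, the supremum of $|\partial_tF(0,t)|$ over the polydisc of half the radius has conditional mean at most $L^C\Xi$.

We have $F(0,0)=\xi_*=\tilde O(\Xi)$ and $|\hat t|=\tilde O(\sqrt\varepsilon)$. Together with (13), this gives
$$
\hat\Psi_\beta\hat b=\xi_*+\tilde O(\sqrt\varepsilon\,\Xi). \tag{14}
$$

*Step 3: a lower bound for $\Omega_*$.* The chi-squared density gives $\Pr(R_i\le1/L\mid R_i\le1)\le e^{1/2}L^{-1/2}$. On $\{R_i\le1\}$, we have $e^{-\alpha}\le W_i^2(1+\alpha)^{-n_i}\le1$.

Condition on the set $\{i:R_i\le1\}$ and apply Markov's inequality. The groups with $R_i\le1/L$ are seen to contribute $o_P(\Xi^2)$ to $\Xi^2$. Hence, with probability tending to one,
$$
\Omega_*\succeq\tfrac12L^{-3}\Xi^2I,\qquad\Xi^2\ge\frac1n\Big(\sum_iw_iW_i\Big)^2\ge\frac1{2n}. \tag{15}
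$$
By (13)–(15) and (G3), it remains to prove that $\Omega_*^{-1/2}\xi_*\to N(0,I_k)$.

*Step 4: a conditional central limit theorem.* Condition on $R_1,\dots,R_n$. The directions $z_i/|z_i|$ are independent and uniform on spheres. For a unit vector $y$, the variable $y^\top\Omega_*^{-1/2}\xi_*$ is distributed as $\sum_ia_i\zeta_i$. Here the $\zeta_i$ are independent, $\zeta_i$ is $\sqrt{n_i}$ times a coordinate of a uniform unit vector in $\mathbb R^{n_i}$, and
$$
a_i^2=w_i^2W_i^2\frac{R_i}{n_i}\,y^\top\Omega_*^{-1/2}S_i\Omega_*^{-1/2}y,\qquad\sum_ia_i^2=1 .
$$
The odd moments of $\zeta_i$ vanish, and
$$
E\zeta_i^{2j}=(2j-1)!!\prod_{l=0}^{j-1}(1+2l/n_i)^{-1}.
$$
The product lies between $1-j(j-1)/n_i$ and $1$. Summing the power series gives
$$
|Ee^{\mathrm ix\zeta_i}-e^{-x^2/2}|\le\frac{x^4e^{x^2/2}}{4n_i}.
$$
The conditional characteristic function of $\sum_ia_i\zeta_i$ therefore differs from $e^{-x^2/2}$ by at most $x^4e^{x^2/2}\max_i(a_i^2/n_i)$.

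For $n_i>P$, we have $a_i^2/n_i\le1/P$. For $n_i\le P$, the quantity $W_i^2R_i$ is bounded by a constant depending on $P$. Then (15) and (G4) give $a_i^2=O(L^Cn^{-2\delta})$ uniformly. This tends to zero, since $\varepsilon\ge1/n$ and (G3) force $L=n^{o(1)}$.

Thus $\max_i(a_i^2/n_i)\to0$ in probability. Taking expectations of the conditional characteristic functions completes the proof. ∎

## SM–5 Special cases

**The theorem of SGBA.** In their setting $\alpha$ and $\theta$ are fixed. Their conditions (MM2) and (MM3) give the following: the $S_i$ are bounded, the $|V_i|$ are bounded away from zero and infinity, and triple products of the traces $\operatorname{Tr}(V_i^{-1}U_{ij})$ have bounded averages. Their proof also uses, through its assumptions (A2) and (A4), that $\theta$ is an interior point and that $\Psi\succeq cnI$.

Since $n_i=\sum_j\sigma_j^2\operatorname{Tr}(V_i^{-1}U_{ij})$, we have $\sum_in_i^3=O(n)$. Also $\|h\|_i\le Cn_i|h|$ and $c_i+c_i^2v_i\le C$. So the groups with $n_i>P$ contribute at most $(Cn/P)I$ to $\Psi$ and to $\Omega$.

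On the other groups, $c_i$ is bounded below. Taking $P$ large and using (6) gives $\Psi\asymp\Omega\asymp nI$. Hence $K_n=O(1)$, $\Sigma=O(1/n)$ and
$$
\gamma_n^2+\max_i\ell_i=O\big(\max_in_i^2/n\big)=O(n^{-1/3}).
$$
This proves (U1) and (U2). Finally, $\Delta_i\to\infty$ uniformly over $n_i\le P$, while the remaining $\ell_i$ sum to $O(1/P)$. This proves (N).

**Two group sizes.** The matrix $B_i$ has the eigenvalue $t_0/\sigma_0^2$ with multiplicity $n_i-1$. Its remaining eigenvalue is $(t_0+n_it_1)/(\sigma_0^2+n_i\sigma_1^2)$. Thus $\|h\|_i^2\asymp b^2+p^2t_0^2+t_1^2$ for every group.

Conditions (G1), (G2) and (G4) therefore hold with $L=p^2$. By (6), $K_n=O(1)$ and $\ell_i\asymp c_i^2v_i/\sum_lc_l^2v_l$. Moreover,
$$
c_i\asymp p^{-\alpha/2}\{(2\pi\sigma_0^2)^\alpha(1+\alpha)\}^{-n_i/2},\qquad
c_i^2v_i\asymp p^{-\alpha}\{(2\pi\sigma_0^2)^{2\alpha}(1+2\alpha)\}^{-n_i/2}.
$$

In each row of the table, one size $gp$, with $g\in\{1,2\}$, carries all but an exponentially small part of the weights $w_i$. So
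$$
\Phi_n(\kappa)\le Cn^{1-\kappa}\big\{e^{gp\varphi(\kappa)}+e^{-c\kappa p+(3-g)p\varphi(\kappa)}\big\}.
$$
If $\lambda>g\,\mathcal I(\alpha)$, this is exponentially small in $p$ for $\kappa$ slightly above one. If $\lambda<g\,\mathcal I(\alpha)$, the same holds for $\kappa$ slightly below one. This gives (G3), and convexity gives the sign of $D_n$. Theorems 2 and 3 yield the claims about $\lambda_1$.

Similarly, one size $g'p$ carries all but a vanishing part of the shares $\ell_i$, and $\ell_i\asymp1/n$ on those groups. So (N) holds if $\lambda>g'\mathcal I(2\alpha)$ and fails if $\lambda<g'\mathcal I(2\alpha)$. Since $\max_i\ell_i=O(1/n)$, Theorem 2(ii) yields the claims about $\lambda_2$.

**Equal group sizes.** Here $c_i$ and $v_i=v$ do not depend on $i$. By (6), $K_n=O(1)$ and $h^\top\Sigma^{-1}h\asymp(n/v)\|h\|^2$. Thus (U1) and (U2) hold whenever $v/n\to0$.

The variance component blocks of the $\Omega_i$ are equal, so $(r+1)/n\le\ell_i\le C/n$. Hence (N) is equivalent to (3). The inequality $\log x\ge1-1/x$, at $x=(1+2\alpha)/(1+\alpha)$, gives $\varphi(2)\le\mathcal I(2\alpha)$. So (3) implies $v/n\to0$.

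**Proof of Proposition 1.** All the $m_i$ equal a common value $m$, and
$$
\mathcal M=m\{1-(1+1/\alpha)\bar W\},\qquad\bar W=\frac1n\sum_iW_i(\vartheta).
$$
Put $x=\alpha\sigma_0^2/\tau_0$. Since $q$ is fixed and $\log L=o(p)$, we have $|V_i|=\sigma_0^{2p}e^{o(p)}$. Hence $m\le(x/\alpha)^{\alpha p/2}e^{o(p)}$, uniformly on $\Theta_n$.

Project $\epsilon_i/\sigma_0$ onto a $(p-k-q)$-dimensional space orthogonal to the columns of $X_i,Z_1,\dots,Z_r$. Its squared length $R_i'$ is $\chi^2_{p-k-q}$, and $\alpha Q_i(\vartheta)\ge xR_i'$. Thus
$$
\bar W\le(1+\alpha)^{p/2}\Upsilon(x),\qquad\Upsilon(x)=\frac1n\sum_ie^{-xR_i'/2}.
$$
Let $g_0(x)=\log(1+a)+(x-a)/(1+a)$. Define $g(x)=\log(1+x)$ for $x\le a$, and $g(x)=g_0(x)$ for $x\ge a$. We claim that
$$
\frac2p\log\Upsilon(x)\le-g(x)+o_P(1). \tag{16}
$$
For $x\le a$, this is Markov's inequality. For $x>a$, use $\Upsilon(x)\le\Upsilon(a)e^{-(x-a)\min_iR_i'/2}$ and (T5). As $\Upsilon$ is monotone and $g$ is continuous, (16) is uniform on bounded intervals.

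The solution of $g(x)=\log(1+\alpha)$ is
$$
x^*=a+(1+a)\log\frac{1+\alpha}{1+a}.
$$
It is positive and lies in $[a,\alpha]$, with $x^*<\alpha$ when $a<\alpha$. Fix a small $\delta>0$.

On the set $x\ge x^*+\delta$, monotonicity and (16) give $\sup\bar W\to0$ in probability. So $\mathcal M>0$ there, with probability tending to one.

On the set $x\le x^*-\delta$, we have
$$
-\mathcal M\le\exp\Big[\frac p2\big\{\alpha\log(x/\alpha)+\log(1+\alpha)-g(x)+o_P(1)\big\}\Big].
$$
The function $\alpha\log x-g(x)$ is strictly increasing on $(0,\alpha]$, because $g'\le1$. Hence, for some $c_\delta>0$, the bound $-\mathcal M\le(x^*/\alpha)^{\alpha p/2}e^{-c_\delta p}$ holds on this set with probability tending to one.

Finally, fix $x<x^*$, and take $\beta'=\beta$ and $\tau_j=(\alpha/x)\sigma_j^2$ for all $j$. Keep only the group with the smallest $R_i$. By (T5),
$$
\bar W\ge\exp\Big[\frac p2\big\{\log(1+\alpha)-g_0(x)+o_P(1)\big\}\Big]\to\infty .
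$$
So $-\mathcal M\ge m=(x/\alpha)^{\alpha p/2}$ at this point, with probability tending to one. For $x$ close enough to $x^*$, this point is better than every point of the two sets above.

Every minimizer therefore satisfies $|\alpha\sigma_0^2/\hat\sigma_0^2-x^*|<\delta$ with probability tending to one. ∎
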